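# Self-Referential Factorizations on All Directed Graphs: A Complete Markov Property and an Equivalence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution is *self-referential* on a directed graph if it equals the product of its own conditionals $p(x_v\mid x_{\mathrm{pa}(v)})$. On an acyclic graph this defines a Bayesian network. There, d-separation gives the implied independences, and the Verma–Pearl theorem says which graphs the data can distinguish. We prove counterparts of both theorems for every directed graph, with variables of arbitrary finite range. First, we show that graphs fall into two classes. In one, the factorization is equivalent to a Markov property, given by a new criterion that extends d-separation. In the other, it is equivalent to no Markov property, and it implies exactly the separations of the moral graph. Second, we characterize when two graphs have the same self-referential distributions. Both answers can be checked in polynomial time. Lastly, we show that several of these conclusions persist for strictly positive distributions, including the failure of d-separation.

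## 1 Introduction

### 1.1 Motivation for Self-Referential Factorizations

Learning a directed acyclic graph (DAG) from observational data rests on two facts. The factorization over a DAG is equivalent to its d-separations and implies no other conditional independence (Geiger et al., 1990; Lauritzen et al., 1990). Two DAGs admit the same distributions exactly when they have the same skeleton and v-structures (Verma & Pearl, 1990).

Everett & Fischer (2020) applied the same factorization to a single directed cycle. They showed that a two-cycle forces independence, that any cycle forces zero multivariate mutual information, and that a cycle cannot be told from its reverse. They left open graphs with several cycles, overlapping cycles, or variables off the cycles. For such graphs we ask what the factorization implies, and how much of the graph it reveals.

### 1.2 Cycles in Graphical Models

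Most work on cycles starts from structural equations. There, d-separation is valid for linear systems (Spirtes, 1995), but needs additional hypotheses for discrete ones (Pearl & Dechter, 1996; Neal, 2000). Alternatives include σ-separation (Forré & Mooij, 2017) and p-separation (Ferradini et al., 2025). Richardson (1997) characterized the cyclic graphs with equal d-separations. These results concern different sets of distributions. For instance, none of their criteria separates the two ends of a two-cycle.

Closer to our setting, Matúš & Strohmeier (1998) compared four notions of factorization over arbitrary directed graphs, with detailed results and counterexamples for single cycles. We claim no novelty for examples on a single cycle. Baier et al. (2023) give several other semantics for cyclic Bayesian networks.

Our main invariant is the characteristic imset of Studený et al. (2010). Johnson & Semnani (2025) extended it to cyclic graphs and showed that equal imsets suffice for equivalence of linear Gaussian models. Our sets with exactly one head play the role that parametrizing sets play for ancestral graphs in Hu & Evans (2020; 2022).

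### 1.3 Cycles in Self-Referential Distributions

To our knowledge, neither a complete separation criterion nor a characterization of equivalence was known for self-referential factorizations on general graphs. We give both.

Two ideas drive the proofs. The first is that the product of conditionals may equal $Zp$ for a constant $Z\ne1$. These constants multiply when independent systems are combined, so an excess in one system can cancel a deficit in another. The second is that every cyclic graph on which this cancellation is impossible has a recursive decomposition. On those graphs, the entropy argument that Everett and Fischer used for the two-cycle extends to the whole graph.

## 2 Results

Let $G$ be a directed graph on a finite set $V$, without self-loops. An edge is *one-way* if its reverse is absent. Each variable has a finite range of any size. Put

$$p^G(x)=\prod_{v\in V}p(x_v\mid x_{\mathrm{pa}(v)}),\qquad \mathcal F(G)=\{p:\ p=p^G\}.$$

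A conditional on a null event is read as zero. Equivalently, $p=p^G$ is required wherever the right side is defined. We write $A\perp B\mid C$ for conditional independence of $X_A$ and $X_B$ given $X_C$, where $A,B,C$ are disjoint.

The *family* of $v$ is $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$. Let $\mathcal K(G)$ consist of the nonempty subsets of families. The *moral graph* $G^m$ joins two vertices when they lie in a common family. A vertex $v\in T$ is a *head* of $T$ if $T\subseteq\mathrm{fa}(v)$. The characteristic imset $c_G(T)$ is the number of heads of $T$.

Call $G$ **perfect** if $G^m$ is chordal and every clique of $G^m$, maximal or not, has a head. Call $G$ **tame** if it is acyclic or perfect, and **wild** otherwise. The complement of any DAG is perfect, and so the two-cycle is perfect. Longer directed cycles are wild.

A *split* is a partition of $V$ into two nonempty sides, such that vertices on the same side have the same parents on the other side. Lemma 1 shows that a tame graph can be split repeatedly down to single vertices. Fix one way of doing so, and for a DAG always split off a childless vertex. The sets that arise, including $V$, are *blocks*. The *level* of an edge is the size of the smallest block containing both ends.

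A *walk* uses only one-way edges, in either direction, and may repeat vertices. An inner position of a walk is a *collider* if the higher-level of its two edges points into it. (Edges of equal level both point in or both point out.) A walk is *open* given $C$ if its colliders are exactly its inner positions that lie in $C$. We say that $C$ **split-separates** $A$ from $B$ if no open walk joins them.

On a DAG this is the walk form of d-separation. For a cyclic example, take $1\to2\to3\to4$ with two-cycles on the other three pairs, and split off $1,2,3$ in turn. Both $2$ and $3$ are colliders on the path, a pattern that no DAG produces.

**Theorem 1.** *Let $G$ be any directed graph.*

*(a) If $G$ is tame, then $A\perp B\mid C$ holds throughout $\mathcal F(G)$ if and only if $C$ split-separates $A$ from $B$. Every distribution with all these independences belongs to $\mathcal F(G)$.*

*(b) If $G$ is wild, then $A\perp B\mid C$ holds throughout $\mathcal F(G)$ if and only if $C$ separates $A$ from $B$ in $G^m$. Some distribution with all these independences does not belong to $\mathcal F(G)$.*

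*Tameness and both criteria are decidable in polynomial time.*

*Proof Sketch.* On a perfect graph, the gap between the joint entropy and the sum of the conditional entropies breaks into nonnegative terms, one per split. All of them must vanish, and we determine their consequences by induction. On a wild graph, we construct distributions with $p^G=2p$ and with $p^G=p/2$. These let us turn a bit shared along any path of $G^m$ into a member of $\mathcal F(G)$. Appendix A gives the details. ∎

**Theorem 2.** *Two directed graphs $G,G'$ on $V$ satisfy $\mathcal F(G)=\mathcal F(G')$ if and only if one of the following holds:*

*(i) $c_G=c_{G'}$;*

*(ii) $\mathcal K(G)=\mathcal K(G')$ is the set of cliques of a chordal graph, and $c_G+c_{G'}=2$ on this set;*

*(iii) both graphs are tame, and the same sets of two or three vertices have exactly one head.*

*If either graph is tame, (iii) alone is necessary and sufficient. All three conditions are decidable in polynomial time.*

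*Proof Sketch.* Equivalent wild graphs must cancel excesses and deficits in the same way. This forces their constants $Z$ to be equal or reciprocal, giving (i) or (ii). For tame graphs, we show that pairs and triples determine all sets with one head. A dimension count then shows that these sets determine split-separation. Appendix B gives the details. ∎

Condition (i) includes Everett and Fischer's cycle reversal. Condition (iii) includes both the Verma–Pearl theorem and their two-cycle theorem. Condition (ii) shows that even the location of a cycle can be ambiguous. Take two disjoint v-structures, and join the parents in one of them by a two-cycle. The model is the same whichever v-structure is chosen.

Theorem 2 also says which cycles can hide completely. A cyclic graph is equivalent to a given DAG exactly when it is perfect and agrees with that DAG as in (iii). This never happens if some induced subgraph is a directed cycle of length at least three. Taking the DAG to be edgeless, the factorization forces mutual independence exactly on disjoint unions of complete directed graphs.

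The cancellations above use distributions with zeros. The next result does not.

**Theorem 3.** *Restrict attention to strictly positive distributions.*

*(a) Theorem 1(a) remains true.*

*(b) If $G,G'$ are both tame, or both have no two-cycles, then they have the same positive members if and only if $\mathcal F(G)=\mathcal F(G')$. In the second case this means $c_G=c_{G'}$.*

*(c) Let $O=A\cup B\cup C$ contain every childless vertex. Suppose that for every edge $v\to w$, some path in $G^m-\mathrm{fa}(v)$, possibly of length zero, joins $\mathrm{fa}(w)$ to $O$. Then $A\perp B\mid C$ holds for all positive members of $\mathcal F(G)$ if and only if $C$ separates $A$ from $B$ in $G^m$.*

The proof is in Appendix C. The hypothesis of (c) holds whenever no vertex is childless and no family contains another family, contains $O$, or disconnects $G^m$. It also holds for $a\to x\rightleftarrows y\leftarrow b$ with $O=\{a,b\}$. Thus $a$ and $b$ can be dependent in a positive self-referential distribution, although they are d-separated.

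## 3 Future Work

Theorems 1 and 2 cover all graphs, but they allow zero probabilities and ranges of any finite size. Either restriction can create more independences. Theorem 3 settles the positive case for tame graphs and only part of it for wild graphs. We do not have a complete criterion for positive distributions on wild graphs, or for variables with prescribed ranges.

## 4 Conclusion

A self-referential factorization is a conditional independence model exactly when its graph is acyclic or perfect. On these graphs, pairs and triples of vertices determine the model, as they do for DAGs. On every other graph the implied independences reveal only the moral graph, while the model itself determines the characteristic imset up to the reflection in Theorem 2(ii). Learning such cycles therefore requires more than independence tests.

## A Proof of Theorem 1

We use three standard facts (Lauritzen, 1996).

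- A *clique product*, meaning a distribution that is a product of nonnegative functions on the cliques of $G^m$, satisfies every separation of $G^m$. Members of $\mathcal F(G)$ are clique products.
- A chordal graph has a *simplicial* vertex, whose closed neighborhood is a clique. It can be oriented as a DAG whose families are cliques, and every clique product factorizes over that DAG.
- Factorization over a DAG is equivalent to each variable being independent of its other predecessors in a topological order, given its parents.

Our convention on null events is harmless for DAGs. Filling in the undefined conditionals gives a product that dominates $p^G$ and has total mass one.

**Lemma 1.** *Induced subgraphs of perfect graphs are perfect. Every tame graph with at least two vertices has a split, which can be found in polynomial time.*

*Proof.* For a DAG, split off a childless vertex. Now let $G$ be perfect. Every edge of $G^m$ has a head, so $G^m$ is the skeleton of $G$, and any two parents of a vertex are adjacent. Hence $G[W]^m=G^m[W]$, which gives the first claim.

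Call a set a *module* if its vertices have the same parents outside it. We show that any partition into modules $M_1,\dots,M_m$, with $m\ge2$, can be coarsened to a split. The lemma follows by starting from singletons. We induct on $|V|+m$ and may assume $m\ge3$. Let $P_i$ be the set of outside parents of $M_i$.

*Step 1.* Suppose some $x\in M_i$ is a parent of all or none of the vertices outside $M_i$. If $M_i=\{x\}$, split it off. Otherwise delete $x$, apply induction, and return $x$ to the side containing the rest of $M_i$. So we may assume that each vertex is a parent of some, but not all, of the other modules.

*Step 2.* Draw an arrow $i\to j$ when $P_j$ meets $M_i$. Let $J$ be a strongly connected component that no arrow leaves. By Step 1, $|J|\ge2$. Put $M=\bigcup_{j\in J}M_j$.

Suppose $i,j\in J$, $w\in M_i\cap P_j$, and $u\in P_j\setminus M$. Then $u$ and $w$ are adjacent and $w\not\to u$, so $u\in P_i$. By strong connectivity, $M$ is a module. If $M\ne V$, merge its parts and apply induction. So we may assume that every $P_i$ is nonempty.

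*Step 3.* Put $K_i=M_i\cup P_i$. The clique $P_i$ has a head, lying in some $M_{f(i)}$ with $f(i)\neq i$. Then $P_i\subseteq K_{f(i)}$, so the union of the modules along a cycle of $f$ is a module. We can merge them unless the cycle contains every index. So we may assume $f(i)=i+1$ modulo $m$.

If $x\in M_s$ belongs to $P_i$, it now belongs to $P_{i+1},\dots,P_{s-1}$ as well. Step 1 therefore gives

$$M_s\subseteq P_{s-1},\qquad M_s\cap P_{s+1}=\emptyset. \tag{1}$$

In particular, each $K_s$ is a clique. Let $z$ be simplicial. Its closed neighborhood has a head in some $M_t$, so every clique containing $z$ lies in $K_t$.

If $z\in M_t$, then $z\in K_{t-1}$, so $M_{t-1}\subseteq P_t$, contradicting (1). Hence $z\in P_t\subseteq K_{t+1}$, and so $K_{t+1}\subseteq K_t$. These two inclusions make $M_t\cup M_{t+1}$ a module. Merge it and apply induction.

Each reduction takes polynomial time and lowers $|V|+m$. ∎

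For a split $(V_1,V_2)$, let $S_i\subseteq V_i$ be the parents of the other side, and let $F_i=V_i\setminus S_i$. From now on $\{i,j\}=\{1,2\}$. The one-way edges across the split are exactly those from $S_j$ to $F_i$. This justifies the remark in Section 2 about edges of equal level.

**Lemma 2.** *Let $G$ be tame, with first split $(V_1,V_2)$. Then $p\in\mathcal F(G)$ if and only if*

*(I) $S_1\perp S_2$ and $F_1\perp F_2\mid S_1\cup S_2$, and*

*(II) for $i=1,2$, every conditional law of $X_{V_i}$ given $X_{S_j}$ belongs to $\mathcal F(G[V_i])$.*

*Proof.* Condition (I) gives

$$p(x)=p(x_{V_1}\mid x_{S_2})\,p(x_{V_2}\mid x_{S_1}), \tag{2}$$

a form that also occurs for mixed graphs (Richardson, 2009). Expanding both factors by (II) gives $p=p^G$.

For a DAG the converse is the third standard fact. For perfect $G$, define

$$\delta_G(p)=H(X_V)-\sum_v H(X_v\mid X_{\mathrm{pa}(v)}).$$

We show by induction that every clique product has $\delta_G(p)\ge0$, with equality only if $p\in\mathcal F(G)$. This is trivial for one vertex.

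No family meets both $F_1$ and $F_2$, so $F_1\perp F_2\mid S_1\cup S_2$. Consequently

$$\delta_G(p)=I(X_{S_1};X_{S_2})+\sum_{i=1}^2\mathbb E\,\delta_{G[V_i]}\big(p_{V_i}(\cdot\mid X_{S_j})\big).$$

Each conditional law here is a clique product on $V_i$. Indeed, fixing $x_{S_j}$ and summing out $x_{F_j}$ creates only a function of $x_{S_i}$, and $S_i$ is a clique or empty. So all terms are nonnegative. If $\delta_G(p)=0$ they all vanish, which gives (I) and (II) and completes the induction.

Finally, taking expected logarithms in $p=p^G$ shows that every member of $\mathcal F(G)$ has $\delta_G(p)=0$. ∎

Applying Lemma 2 recursively describes $\mathcal F(G)$ by a list of independences. We call them the *defining statements* of $G$.

**Lemma 3.** *If $C$ split-separates $A$ from $B$, then the defining statements imply $A\perp B\mid C$. This holds for finite distributions and for nonsingular Gaussian distributions with vector-valued variables.*

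*Proof.* We induct on $|V|$. Write $O=A\cup B\cup C$.

We first enlarge the statement. Suppose $S_j\setminus C$ and $F_i\cap O$ are both nonempty, and let $L$ be their union. Any two vertices of $L$, equal or not, are joined by a walk of positive length that stays in $L$ and uses only edges from $S_j$ to $F_i$. These edges have the highest level. So a position in $L\setminus(A\cup B)$ that uses one of them is a collider exactly when it lies in $C$.

It follows that $A$ and $B$ cannot both reach $L$ by open walks, length zero included. Otherwise we could link the two walks inside $L$, and a minimal subwalk from $A$ to $B$ would be open.

Say $B$ does not reach $L$. Then $C\setminus L$ split-separates $A\cup L$ from $B$, as we see by stopping any open walk from $B$ at its first visit to $A\cup L$. This new independence implies the original one, so we adopt it and update $A$, $C$ and $O$.

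Do this for both $i$. The two changes affect disjoint sets of vertices. For each $i$, one of the following now holds:

1. $F_i\cap O=\emptyset$;
2. $S_j\subseteq C$;
3. $S_j\subseteq A\cup C$ and $F_i\cap O\subseteq A$, or the same with $B$ in place of $A$.

Put $R_j=\emptyset$ in case 1, and $R_j=S_j\subseteq O$ otherwise. Let $O_i,A_i,B_i,C_i$ denote intersections with $V_i$. Sum (2) over the variables in $(F_1\cup F_2)\setminus O$. In case 1 the $i$th factor becomes $p(x_{S_i})$, because $S_1\perp S_2$. Each remaining variable outside $O$ then occurs in just one factor, so

$$p(x_O)=p(x_{O_1}\mid x_{R_2})\,p(x_{O_2}\mid x_{R_1}).$$

By induction, $A_i\perp B_i\mid C_i\cup S_j$. Hence each factor has the form $f(x_{A\cup C})\,g(x_{B\cup C})$. In case 1 this holds because $O_i\subseteq S_i$ is independent of $S_j$. In case 2 it is immediate. In case 3 we have $B_i\cup C_i\subseteq S_i$, so the factor equals $p(x_{A_i}\mid x_{C_i\cup S_j})\,p(x_{B_i\cup C_i})$.

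Thus $A\perp B\mid C$. For Gaussians, replace sums by integrals. ∎

A *shear distribution* is built as follows. Start with independent random vectors, one per vertex, either all over $\mathbb F_2$ or all real Gaussian. Process the one-way edges in order of increasing level. For $u\to w$, add a linear function of the current vector at $u$ to the vector at $w$.

**Lemma 4.** *Shear distributions satisfy the defining statements. If an open walk joins $A$ to $B$ given $C$, then $A\perp B\mid C$ fails for a strictly positive shear distribution over $\mathbb F_2$, and for a nonsingular Gaussian one.*

*Proof.* Before the highest edges are processed, the two sides are independent, and by induction each satisfies its own defining statements. The remaining steps leave $S_1,S_2$ unchanged and shift each variable in $F_i$ by a function of $X_{S_j}$. This gives (I). It also gives the defining statements of $G[V_i]$ conditionally on $X_{S_j}$.

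Given an open walk, assign one coordinate to each of its positions. Let $X_v$ collect the coordinates of the visits to $v$. Each step of the walk, when its edge is processed, adds the coordinate at the tail of the edge to the coordinate at its tip. Call a position *fresh* if its lower edge, or its only edge, points out. Initialize fresh positions with independent uniform bits or standard normals, and all others with zero.

Checking the two directions of the lower edge shows the following. At a non-collider, both steps carry the same value. A collider ends with the sum of the values carried by its two steps. An endpoint ends with the value of its step.

Cut the walk at its colliders into $r$ segments, carrying values $\eta_1,\dots,\eta_r$. No inner position of a segment has two incoming steps, so each segment has a unique source. That source is fresh and supplies the segment's value. Different segments have different sources, since every collider has an incoming step. So the $\eta_k$ are independent and nondegenerate, and

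$$X_C=(\eta_1+\eta_2,\ \dots,\ \eta_{r-1}+\eta_r).$$

Given $X_C$, the coordinate $\eta_1$ of $X_A$ is still random, and it is a bijective function of the coordinate $\eta_r$ of $X_B$. So the independence fails.

By continuity it still fails when the initial zeros are replaced by sufficiently small independent noise. In the Gaussian case this uses that $X_C$ is nonsingular. All shears are invertible, so the resulting law is strictly positive. ∎

We turn to wild graphs. Say that $p$ *has mass* $Z$ on $G$ if $p^G=Zp$. Thus $\mathcal F(G)$ consists of the distributions of mass 1. Let $p\otimes q$ be the law of $(X_v,Y_v)_{v\in V}$ for independent $X\sim p$ and $Y\sim q$. Then $(p\otimes q)^G=p^G\otimes q^G$. Hence $p\otimes q$ has a mass exactly when both factors do, and masses multiply. An independence that fails for $p$ also fails for $p\otimes q$.

In the examples below, variables outside $T$ are constant.

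**Lemma 5.** *(a) For $|T|\ge2$, let $p$ be uniform on the bit strings of even parity on $T$. Then $p$ has a mass if and only if $T\in\mathcal K(G)$, and that mass is $2^{c_G(T)-1}$.*

*(b) Let $G^m[T]$ be connected, and let all variables in $T$ equal one uniform bit. This law has mass $2^{1-\sigma_G(T)}$, where $\sigma_G(T)$ counts the vertices of $T$ with no parent in $T$. Moreover,*

$$\sigma_G(T)=\sum_{\emptyset\ne R\subseteq T}(-1)^{|R|+1}c_G(R). \tag{3}$$

*Proof.* (a) On even strings, each non-head in $T$ contributes $1/2$, and every other vertex contributes 1. On odd strings, some factor vanishes exactly when a family contains $T$.

(b) A nonconstant string on $T$ is nonconstant on the part of $T$ in some family, so $p^G$ vanishes there. On each constant string, $p^G=2^{-\sigma_G(T)}$. The right side of (3) equals $\sum_{v\in T}\sum_{Q\subseteq\mathrm{pa}(v)\cap T}(-1)^{|Q|}$, which is $\sigma_G(T)$. ∎

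**Lemma 6.** *A wild graph has a distribution $r_+$ of mass $2$ and a distribution $r_-$ of mass $1/2$.*

*Proof.* For $r_+$, share a bit along a directed cycle. If some edge of $G^m$ has no head, Lemma 5(a) supplies $r_-$.

Otherwise $G^m$ is the skeleton of $G$. For each integer $q\ge3$ we construct a distribution of mass

$$Z_q=\frac{q(q-2)}{(q-1)^2}.$$

This suffices, because $Z_3^2Z_4=(3/4)^2(8/9)=1/2$. We may work on an induced subgraph, since adding constant variables preserves mass. As $G$ is not perfect, one of two cases occurs.

*Case 1: $G^m$ has a chordless cycle of length $m\ge4$.* No vertex has both of its cycle neighbors as parents, since they would then be adjacent in $G^m$. So the induced subgraph is a directed cycle $1\to\dots\to m\to1$. Let $(X_1,X_2,X_3)$ be a uniform triple of distinct elements of $\mathbb Z_q$, and set $X_4=\dots=X_m=X_3$. Then $p^G$ equals $(q-1)^{-3}$ on the support of $p$, and zero elsewhere. The mass is $Z_q$.

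*Case 2: some clique has no head.* Take a minimal such clique $T$, of size $m\ge3$. Each vertex of $T$ has a non-parent among the others. Following non-parents produces a cycle, and the vertex set of any such cycle has no head. By minimality we can label $T$ by $1,\dots,m$, cyclically, so that $k+1$ is the only non-parent of $k$. In $G[T]$,

$$\mathrm{fa}(k)=T\setminus\{k+1\},\qquad \mathrm{pa}(k)=T\setminus\{k,k+1\}.$$

Let $E$ be the group of vectors in $\mathbb Z_q^m$ with coordinate sum zero, and let $E_k=\{w\in E:w_k=0\}$. Let $\Lambda\subseteq E$ consist of the vectors whose first three coordinates are nonzero and whose other coordinates are zero. Then $|\Lambda|=(q-1)(q-2)$.

Choose $X_k\in E_k$ uniformly, subject to $\ell=\sum_kX_k\in\Lambda$. We compute densities relative to the uniform law on $\prod_kE_k$.

- The joint density is $q^{m-1}\mathbf 1[\ell\in\Lambda]/|\Lambda|$.
- Each parent set has density 1, because $E_k+E_{k+1}=E$.
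- The variables other than $X_k$ determine $\ell_k$. As $X_k$ varies, $\ell$ runs over all $q^{m-2}$ vectors of $E$ with that coordinate. So the density on $T\setminus\{k\}$ is $\frac q{q-1}\mathbf 1[\ell_k\ne0]$ for $k\le3$, and $q\,\mathbf 1[\ell_k=0]$ for $k>3$.

Therefore $p^G$ has density $q^m(q-1)^{-3}\mathbf 1[\ell\in\Lambda]$, and the mass is $Z_q$. ∎

*Proof of Theorem 1.* For (a), Lemmas 2–4 show that the implied independences are exactly the split-separations. These include the defining statements, which imply the factorization.

For (b), separations of $G^m$ hold for all clique products. Conversely, suppose a path of $G^m$ joins $A$ to $B$ and avoids $C$. A bit shared along it violates $A\perp B\mid C$, and has mass $2^k$ for an integer $k$. Its product with $|k|$ copies of $r_-$ or $r_+$ has mass 1 and still violates the independence. Finally, $r_+=\frac12r_+^G$ is a clique product outside $\mathcal F(G)$.

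Chordality can be tested, and the maximal cliques of a chordal graph listed, in polynomial time. All nonempty subsets of a clique have heads exactly when repeatedly deleting a head empties the clique. Open walks can be found by a search whose states are the last edge traversed and its direction. ∎

## B Proof of Theorem 2

Let $U(G)=\{T:c_G(T)=1\}$. A pair lies in $U(G)$ exactly when it is joined by a one-way edge.

**Lemma 7.** *If $G$ and $G'$ satisfy (iii), then $U(G)=U(G')$.*

*Proof.* By passing to induced subgraphs, it suffices to decide whether $V\in U(G)$ when $|V|\ge2$. A *collider walk* is a walk all of whose inner positions are colliders. By Theorem 1(a), $a\perp b\mid V\setminus\{a,b\}$ is implied exactly when no collider walk joins $a$ to $b$.

*Step 1: $V\in U(G)$ if and only if every two vertices are joined by a collider walk.* If $c_G(V)=1$, parity on $V$ belongs to $\mathcal F(G)$ and violates all the independences just mentioned.

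If $c_G(V)\ne1$, we find one that is implied. When $F_1,F_2$ are both nonempty or both empty, (I) supplies it. When only $F_j$ is empty, $V$ and $V_i$ have the same heads, so induction and (II) supply it.

*Step 2: on a shortest collider walk between two distinct vertices, consecutive vertices $u,v,w$ have $u\ne w$, and no one-way edge joins $u$ to $w$.* Let $u\to v$ be the higher edge at $v$. Work in the block whose split it crosses, with $u\in S_2$ and $v\in F_1$. The vertex $w$ lies in this block. If $u$ is an inner position, its other edge must point in from outside the block. The same holds for $w$ if $w\in V_2$.

So if $u=w$, deleting the detour leaves a collider walk. If a one-way edge joins $u$ to $w$, use it as a shortcut. Then $u$ remains a collider or an endpoint, and so does $w$ if $w\in V_2$. If $w\in V_1$, the new edge points into $w$ and is higher than the edge it replaces, so the same is true. Each case contradicts minimality.

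*Step 3: for a triple as in Step 2, $v$ is a collider if and only if $\{u,v,w\}\in U(G)$.* Let the higher edge join $u\in V_2$ to $v\in V_1$, in the appropriate block. The tail of a one-way edge within the triple is not a head. There are four cases.

- If $u\to v$ and $w\in V_2$, then $v$ is the only head.
- If $u\to v$ and $w\in V_1$, then $u\to w$, and exactly one of $v,w$ is a head.
- If $v\to u$ and $w\in V_2$, then $v\to w$, and both or neither of $u,w$ are heads.
- If $v\to u$ and $w\in V_1$, then $u\not\to w$. Hence $w\not\to u$, and there is no head.

Steps 2 and 3 show that a shortest collider walk in either graph is a collider walk in the other. Step 1 finishes the proof. ∎

Wherever the marginals involved are positive, define

$$\theta_T(x)=\sum_{R\subseteq T}(-1)^{|T\setminus R|}\log p(x_R),\qquad\text{so that}\qquad \log p(x_R)=\sum_{T\subseteq R}\theta_T(x).$$

**Lemma 8.** *Tame graphs with $U(G)=U(G')$ have the same split-separations.*

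*Proof.* We first show that a positive density satisfying the defining statements of $G$ obeys

$$\log p=\sum_{T\in U(G)}\theta_T. \tag{4}$$

For nonempty $T\subseteq V_i$, the analogue of $\theta_T$ for the conditional law given $x_{S_j}$ is $\sum_{R\subseteq S_j}\theta_{T\cup R}$. So (2) and induction give

$$\log p=\sum_{i=1}^2\ \sum_{T\in U(G[V_i])}\ \sum_{R\subseteq S_j}\theta_{T\cup R}.$$

Subsets of $S_1\cup S_2$ that meet both sides have $\theta=0$, since $S_1\perp S_2$. Sets meeting both $F_1$ and $F_2$ have no head and do not occur. Any other nonempty set has, for exactly one $i$, the form $T\cup R$ with $\emptyset\ne T\subseteq V_i$ and $R\subseteq S_j$, and its heads are those of $T$. This proves (4).

Now fix $d$, and consider centered Gaussians with each $X_v\in\mathbb R^d$ and joint covariance $\Sigma$. For each pair $\{a,b\}\notin U(G)$, put

$$\Phi_{ab}(\Sigma)=\partial_{x_a}\partial_{x_b}\sum_{T\notin U(G)}\theta_T.$$

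This is a $d\times d$ matrix that is independent of $x$ and smooth in $\Sigma$. If $a,b\in R$, then

$$\partial_{x_a}\partial_{x_b}\log p(x_R)=-(\Sigma_{RR}^{-1})_{ab}=\Sigma_{ab}+O(\|\Sigma-I\|^2),$$

and otherwise this derivative vanishes. By inclusion–exclusion, only $T=\{a,b\}$ contributes a linear term. Hence $\Phi_{ab}(\Sigma)=\Sigma_{ab}+O(\|\Sigma-I\|^2)$. Near $I$, the common zero set of the $\Phi_{ab}$ is therefore a manifold $M$ of dimension $|V|d(d+1)/2+ed^2$, where $e$ is the number of one-way edges. It is the same manifold for both graphs.

The Gaussian shear distributions of $G$ have exactly this many parameters: one covariance per vertex and one matrix per one-way edge. Their covariance is a polynomial in the parameters. Its derivative is injective at the point with identity covariances and zero shears. By Lemma 4 and (4), nearby parameters map into $M$. The inverse function theorem shows that they cover a neighborhood of $I$ in $M$. The same holds for $G'$.

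By Lemma 3, a split-separation of $G$ thus holds for all Gaussian shears of $G'$ near that parameter point. Gaussian conditional independence is a polynomial condition on $\Sigma$, so it holds for all nonsingular Gaussian shears of $G'$. Since $d$ was arbitrary, Lemma 4, padded with independent coordinates, shows that it is a split-separation of $G'$. The converse follows by symmetry. ∎

*Proof of Theorem 2.*

*Sufficiency.* For (iii), combine Lemmas 7 and 8 with Theorem 1(a).

For the other conditions, note that $p^G(x)>0$ exactly when $p(x_T)>0$ for all $T\in\mathcal K(G)$. At such a point,

$$\log p^G(x)=\sum_v\ \sum_{v\in T\subseteq\mathrm{fa}(v)}\theta_T(x)=\sum_{T\in\mathcal K(G)}c_G(T)\,\theta_T(x). \tag{5}$$

The set $\mathcal K(G)$ consists of the nonempty subsets of sets that have a head, so $c_G$ determines it. Thus (i) gives $p^G=p^{G'}$ for all $p$.

Under (ii), orient the chordal graph as a DAG $D$ whose families are cliques. Then $\mathcal K(D)=\mathcal K(G)$, and $c_D=1$ on this set. So $p^G$, $p^{G'}$ and $p^D$ have the same support, and (5) gives $p^Gp^{G'}=(p^D)^2$. If $p=p^G$, then $p$ is a clique product. Hence $p=p^D$, and so $p=p^{G'}$. The converse is symmetric.

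*Necessity.* Suppose $\mathcal F(G)=\mathcal F(G')$. By Theorem 1, a model is defined by independences exactly when its graph is tame. So both graphs are tame or both are wild. Lemma 5(a) gives $U(G)=U(G')$, which proves (iii) in the tame case.

Let both be wild, and take $r_+,r_-$ for $G$ as constructed in Lemma 6. Since $r_+\otimes r_-\in\mathcal F(G')$, these have masses $2^\lambda$ and $2^{-\lambda}$ on $G'$, for some real $\lambda$. Cancelling with copies of them shows that, for every integer $k$,

$$p\text{ has mass }2^k\text{ on }G\quad\Longrightarrow\quad p\text{ has mass }2^{\lambda k}\text{ on }G'. \tag{6}$$

Apply (6) to parities, and argue likewise with the graphs exchanged. We obtain $\mathcal K(G)=\mathcal K(G')=:\mathcal K$, and

$$c_{G'}-1=\lambda(c_G-1)\quad\text{on }\mathcal K.$$

In particular the moral graphs agree. As $r_+$ is a shared bit, Lemma 5(b) shows that $\lambda$ is an integer. A bit shared along a directed cycle of $G'$ has mass 2 on $G'$, and mass $2^k$ on $G$ for an integer $k$. So $\lambda k=1$, and $\lambda=\pm1$. If $\lambda=1$, we have (i).

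If $\lambda=-1$, then $c_G+c_{G'}=2$ on $\mathcal K$. Whenever $G^m[T]$ is connected, (6) and Lemma 5(b) give $\sigma_G(T)+\sigma_{G'}(T)=2$. By (3), this says that

$$\sum_{R\subseteq T,\ R\in\mathcal K}(-1)^{|R|+1}=1.$$

For a chordless cycle of length at least four, the sum would be 0. For a minimal clique outside $\mathcal K$, it would be $1+(-1)^{|T|}$. So neither exists, and (ii) holds.

*Complexity.* Let $s_G=\sum_v(\mathbf e_{\mathrm{fa}(v)}-\mathbf e_{\mathrm{pa}(v)})$, a vector indexed by subsets of $V$ with at most $2|V|$ nonzero entries. Then $c_G(T)=\sum_{R\supseteq T}s_G(R)$. By Möbius inversion, (i) says that $s_G=s_{G'}$, and the equation in (ii) says that $s_G+s_{G'}=2s_D$. The rest of (ii) is checked by comparing maximal families with maximal cliques. Condition (iii) involves $O(|V|^3)$ sets. ∎

## C Proof of Theorem 3

Part (a) follows from the positive distributions in Lemma 4.

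For (b), let $|T|\ge2$ and $p(x)=2^{-|V|}\big(1+\frac12\prod_{v\in T}x_v\big)$ on $\{\pm1\}^V$. Then

$$p^G(x)=2^{-|V|}\Big(1+\tfrac12\prod_{v\in T}x_v\Big)^{c_G(T)}.$$

So the positive members of $\mathcal F(G)$ determine $U(G)$. For tame graphs, apply Theorem 2(iii). Without two-cycles we have $c_G\le1$, so $U(G)$ determines $c_G$, and Theorem 2(i) applies.

For (c), separation in $G^m$ implies independence as before. For the converse, introduce a sign $y_{u,w}$ for each $w\in V$ and $u\in\mathrm{fa}(w)$. Let $X_u=(y_{u,w})_w$. When $u\notin O$, restrict its range to tuples with product 1. Let $\mu$ be uniform on the product of these ranges, and set

$$\chi_w=\prod_{u\in\mathrm{fa}(w)}y_{u,w},\qquad p=\mu\prod_{w\in V}\Big(1+\tfrac12\chi_w\Big).$$

Expand the product in the characters $\chi_W=\prod_{w\in W}\chi_w$. Such a character is constant in $x_u$ in exactly two cases:

- $W$ contains no $w$ with $u\in\mathrm{fa}(w)$;
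- $u\notin O$, and $W$ contains every such $w$.

Otherwise it averages to zero over $x_u$.

Suppose $w\in W$, and $\chi_W$ is constant in every variable along a path of $G^m$ that starts in $\mathrm{fa}(w)$. The second case then applies at each successive vertex, so the path avoids $O$. This has two consequences.

First, the hypothesis implies that every component of $G^m$ meets $O$. So $\chi_W$ has mean zero for $W\ne\emptyset$, and $p$ is a strictly positive distribution.

Second, suppose $v\notin W$ and $\chi_W$ depends only on $x_{\mathrm{fa}(v)}$. By the path hypothesis, $W$ contains no child of $v$, so $\chi_W$ is constant in $x_v$. Hence

$$p(x_{\mathrm{fa}(v)})=\mu(x_v)\Big(1+\tfrac12\chi_v\Big)\,g_v(x_{\mathrm{pa}(v)})$$

for some function $g_v$. Since $v$ lies in $O$ or has a child, $\chi_v$ averages to zero over $x_v$. Therefore $p(x_v\mid x_{\mathrm{pa}(v)})=\mu(x_v)(1+\frac12\chi_v)$, and $p\in\mathcal F(G)$.

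Finally, partition $V$ into the classes generated by relating $w$ to $w'$ when their families share a vertex outside $O$. The characters that survive marginalization to $O$ are those indexed by unions of classes, so

$$p(x_O)=\mu(x_O)\prod_{\text{classes }W}\big(1+2^{-|W|}\chi_W\big).$$

If $C$ does not separate $A$ from $B$ in $G^m$, some path joins $a\in A$ to $b\in B$ with all inner vertices outside $O$. The families containing its edges can be chosen within one class $W$. The factor for $W$ then involves a sign $y_{a,w}$ and a sign $y_{b,w'}$ that occur in no other factor. So $\log p(x_O)$ has a nonzero mixed difference in these two signs, and $A\perp B\mid C$ fails. ∎
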